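# Limits of Convex Penalties for Sparse Signals With Few Jumps Under Unknown Spatial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, how many samples the best convex penalty needs to recover a sparse, piecewise constant signal when the spatial correlation of the features is unknown. The signal has at most $k$ nonzero entries and $s$ jumps on a periodic grid with $d$ vertices and fixed dimension $r\ge2$, where $s\le k\le s^{r/(r-1)}$. The samples are noiseless and Gaussian, with a nonincreasing power spectrum that decays no faster than frequency to the power $-r$. Although $2s+2$ samples identify the signal, every convex penalty fixed independently of the covariance and the data needs order
$$\min\big\{\sqrt{ks},\ s\,(d/s)^{1/(2r+1)}\big\}$$
samples in the worst case. Within a factor $\log^3d$, the first term is attained by TV+$\ell_1$, the simplest member of the $k$-support/TV family, and the second by a nonlocal variant. In two dimensions, $k$-support/TV needs order $\sqrt{ks}$ samples even if its parameters are tuned on the data. Finally, with independent features and large $d/k$, a single isolated voxel in a binary signal makes the tight $(k,s)$ support total variation norm need as many samples as the Lasso, to leading order.

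**Keywords** Structured sparsity · Correlated design · Sample complexity · $k$-support · Total variation

## 1 Introduction

Linear models for images and brain volumes are often expected to be sparse and constant over contiguous regions. The fused Lasso, or TV+$\ell_1$, expresses this by adding total variation to the $\ell_1$ norm (Tibshirani et al, 2005). Neighbouring features in such data are strongly correlated. With this in mind, Belilovsky et al (2015) extended the $k$-support norm of Argyriou et al (2012) to the *$(k,s)$ support total variation norm*, whose ball is the convex hull of the unit vectors with at most $k$ nonzero entries and $s$ jumps. They proved that this norm is NP-hard to compute and used in its place a weighted sum of the $k$-support norm and total variation. This leaves open how much could be gained from the exact norm, or from any other convex penalty.

For independent Gaussian features, total variation alone needs $s\,\mathrm{polylog}(d)$ samples in dimension at least two (Needell and Ward, 2013; Cai and Xu, 2015), and order $\sqrt{sd}$ on a path (Cai and Xu, 2015). For correlated features, Li et al (2020) give upper bounds for a total variation penalty built from an estimate of the covariance. The lower bounds that we know of restrict the form of the penalty. They cover combinations of prescribed norms (Oymak et al, 2015; Kliesch et al, 2019), separable penalties (Zhang et al, 2017), or penalties $\|S^\top w\|_1$ (Kelner et al, 2021). The last of these is closest to our setting. It concerns plain sparsity and lets $S$ depend on the covariance. We allow every convex function, but require it to be designed from the signal model alone, as the $(k,s)$ norm is.

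We show that two Gaussian designs, one independent and one spatially correlated, place incompatible demands on any such penalty. On grids of dimension $r\ge2$, with $s\le k\le s^{r/(r-1)}$ and $d\ge s(k/s)^{r+1/2}$, one of them requires order $\sqrt{ks}$ samples. A single choice of weights for TV+$\ell_1$ matches this bound, up to logarithms, on a whole class of stationary designs. In this regime no convex penalty, tractable or not, improves polynomially on the family of Belilovsky et al (2015) in the worst case. For smaller $d$ we find the best rate and a tractable penalty that attains it up to logarithms. We then give three examples, concerning parameter tuning, the exact $(k,s)$ norm, and nonstationary correlation.

## 2 Convex Penalties Under Unknown Correlation

We first describe the signals and designs. We then state the lower bound and construct penalties that nearly attain it.

### 2.1 Description of the Model

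Fix $r\ge2$. Let $N$ be a power of two, and consider the grid $(\mathbb Z/N\mathbb Z)^r$ with $d=N^r$ vertices. Let $D_i$ be the difference operator along axis $i$, and let $D$ stack $D_1,\dots,D_r$. Put $TV(w)=\|Dw\|_1$ and $\Delta=D^\top D$. The signals are
$$\mathcal M=\{x\in\mathbb R^d:\|x\|_0\le k,\ \|Dx\|_0\le s\}.$$
Throughout we assume
$$s_0\le s\le k\le\min\{d,\ s^{r/(r-1)}\},\tag{1}$$
where $s_0$ is a large constant depending on $r$. The last restriction is natural, since by isoperimetry a signal with $s$ jumps supported on at most half the grid has $O(s^{r/(r-1)})$ nonzero entries. It implies $k/s\le k^{1/r}\le N$.

A *$\Sigma$-design* is a matrix $X\in\mathbb R^{n\times d}$ with independent $N(0,\Sigma)$ rows. A *penalty* is a convex function $f:\mathbb R^d\to\mathbb R$. It *recovers* $x$ if $x$ is the unique solution of
$$\min_w f(w)\quad\text{s.t.}\quad Xw=Xx.\tag{2}$$
The set $\mathcal M$ is a finite union of subspaces of dimension at most $s+1$. Hence, for $\Sigma\succ0$ and $n\ge2s+2$, $X$ is almost surely injective on $\mathcal M$.

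Let $\mathcal S$ be the class of covariances $\Sigma=\varphi(\Delta)$ with $\varphi:[0,\infty)\to(0,\infty)$ such that
$$\varphi(\lambda)\text{ is nonincreasing and }\lambda^{r/2}\varphi(\lambda)\text{ is nondecreasing.}\tag{3}$$
It contains the Matérn covariances $(aI+\Delta)^{-\beta/2}$ for $a>0$ and $0\le\beta\le r$. For $r=2$ these range from independent pixels to the inverse square spectrum of natural images (Field, 1987).

**Notation** The constants $c,C>0$ depend only on $r$ and may change between occurrences. We write $\|h\|_\Sigma^2=h^\top\Sigma h$, $\varphi_t=\varphi(t^{-2})$ and $H_t=\exp(-t^2\Delta/2)$. For a power of two $L\le N$, $\mathcal D_L$ is the dyadic partition of the grid into cubes of side $L$, and $P_L$ averages a vector over each cube. The $j$-support norm is given by (McDonald et al, 2016)
$$(\|w\|_j^{sp})^2=\min\Big\{\sum_u w_u^2/\theta_u:\ \theta\in[0,1]^d,\ \sum_u\theta_u\le j\Big\},\tag{4}$$
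with $0/0=0$. The cases $j=1$ and $j=d$ are the $\ell_1$ and $\ell_2$ norms. The *$k$-support/TV family* consists of the penalties $\lambda_1\|w\|_j^{sp}+\lambda_2TV(w)$.

**Lemma 1** *Let $\Sigma=\varphi(\Delta)\in\mathcal S$ and $t>0$.*

*(a) $\Sigma\succeq c\varphi_1I$ and $\Sigma\succeq c\varphi_tH_t\succeq c\varphi_tH_t^2$. If $t\ge1$ then $\varphi_t\le t^r\varphi_1$.*

*(b) $\|h-H_th\|_1\le t\,TV(h)$ for every $h$.*

*(c) If $h=P_Lh$ then $\|h\|_\Sigma^2\ge c\varphi_L\|h\|_2^2$.*

*(d) If $Q\in\mathcal D_L$ then $\|\mathbf 1_Q-(L^r/d)\mathbf 1\|_\Sigma^2\le CL^r\varphi_L\log d$.*

*Proof.* Condition (3) gives
$$\min\{1,(t^2\lambda)^{-r/2}\}\le\varphi(\lambda)/\varphi_t\le\max\{1,(t^2\lambda)^{-r/2}\}.\tag{5}$$
Part (a) follows, since $\|\Delta\|\le4r$ and $\min\{1,y^{-r/2}\}\ge ce^{-y/2}$.

We have $H_th=\mathbb E\,h(\cdot+W)$, where $W\in\mathbb Z^r$ is the position of a continuous time random walk with $\mathbb EW_i^2=t^2$. Part (b) follows from $\|h-h(\cdot+W)\|_1\le\sum_i|W_i|\,\|D_ih\|_1$.

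For (c), a shift by $\pm W$ moves at most a fraction $\|W\|_1/L$ of each cube out of that cube. Thus $\|h-h(\cdot+W)\|_2^2\le4\|W\|_1\|h\|_2^2/L$, and so $\langle h,H_th\rangle\ge(1-2rt/L)\|h\|_2^2$. Take $t=L/(4r)$ and use (a) together with $\varphi_t\ge(4r)^{-r}\varphi_L$.

For (d), the eigenvalue of $\Delta$ at the integer frequency $\xi\in(-N/2,N/2]^r$ satisfies $\lambda_\xi\ge16|\xi|^2/N^2$. Hence $\sum_{\xi\ne0}\lambda_\xi^{-r/2}\le Cd\log d$. The squared moduli of the Fourier coefficients of $\mathbf 1_Q$ sum to $L^r$, and each is at most $L^{2r}/d$. By (5), the quantity in (d) is at most $\varphi_L\big(L^r+(L^r/d)\sum_{\xi\ne0}\lambda_\xi^{-r/2}\big)$. □

We use three standard facts. Let $G$ be an $n\times d$ standard Gaussian matrix. For compact $T\subset\mathbb R^d$ let $\mathrm{gw}(T)=\mathbb E\max_{z\in T}\langle g,z\rangle$, where $g\sim N(0,I)$. For $\tau>0$, each of the following holds with probability at least $1-e^{-\tau^2/2}$.

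- **(G1)** If $T$ is convex, symmetric and contained in the Euclidean ball of radius $\rho$, then $GT$ contains the ball of radius $\mathrm{gw}(T)-\rho(\sqrt n+\tau)$.
- **(G2)** If $T$ lies in the unit sphere, then $\min_{z\in T}\|Gz\|_2\ge\sqrt{n-1}-\mathrm{gw}(T)-\tau$.
- **(G3)** For fixed $x$ and a $\Sigma$-design $X$, $\|Xx\|_2\le(\sqrt n+\tau)\|x\|_\Sigma$.

The first two are the inequalities of Gordon (1985, 1988) combined with Gaussian concentration. The third is concentration alone.

### 2.2 Derivation of the Lower Bound

We compare independent features with the covariance
$$\Sigma^{(L)}=(L^{-2}I+\Delta)^{-r/2}\in\mathcal S .$$
For $\Sigma=\Sigma^{(L)}$, diagonalizing in the Fourier basis and applying Lemma 1(c) gives
$$c\|h\|_2\le\|h\|_\Sigma\le L^{r/2}\|h\|_2,\qquad\|D_1^rh\|_\Sigma\le C\|h\|_2,\qquad\|P_Lh\|_\Sigma\ge cL^{r/2}\|P_Lh\|_2.\tag{6}$$
We call $D_1^re_u$ a *spike*. It has $r+1$ nonzero entries. By (6), correlation amplifies cubes of side $L$ but not spikes. Cancellation between neighbours plays a similar role in the random walk example of Kelner et al (2021).

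A penalty must fix the price of spikes relative to cubes. If spikes are cheap, they can imitate a signal made of cubes under the independent design. If cubes are cheap, they can imitate a signal made of spikes under the correlated design. The next lemma supplies the imitations. It is a version of the quotient property of Gaussian matrices (Wojtaszczyk, 2010) that tolerates perturbed atoms.

**Lemma 2** *Let $\Sigma\succ0$, and let $A\in\mathbb R^{d\times M}$ satisfy $\sigma\|\alpha\|_2\le\|A\alpha\|_\Sigma\le\kappa\sigma\|\alpha\|_2$ for all $\alpha$, with $\sigma>0$. Suppose that $A$ consists of blocks $A_1,\dots,A_q$ of $b$ columns each. For $j\le q$ and $\varepsilon\in\{\pm1\}^b$, let $z_{j,\varepsilon}$ satisfy*
$$z_{j,-\varepsilon}=-z_{j,\varepsilon},\qquad\|z_{j,\varepsilon}-A_j\varepsilon\|_\Sigma\le\sigma\sqrt b/2 .$$
*Let $X$ be a $\Sigma$-design with $n\le\nu\le M/(384\kappa^2)^2$ rows. With probability at least $1-e^{-\nu/2}$, every $y$ with $\|y\|_2\le\sigma b/12$ equals $Xw$ for some $w\in\mathrm{conv}\{z_{j,\varepsilon}\}$ with $\|w\|_\Sigma\le192\kappa^2\|y\|_2/\sqrt M$.*

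*Proof.* After multiplying all vectors by $\Sigma^{1/2}$ we may assume $\Sigma=I$. The matrix $P=\sigma A^+$ has norm at most one, and $PA=\sigma I$. Draw $\varepsilon=(\varepsilon_1,\dots,\varepsilon_q)$ uniformly from $\{\pm1\}^M$ and put $z=\frac1q\sum_jz_{j,\varepsilon_j}$. The summands are independent and centred. Writing $(\cdot)_j$ for the $j$th block of coordinates, we get
$$\mathbb E\langle\varepsilon,Pz\rangle=\frac1q\sum_j\mathbb E\langle\varepsilon_j,(Pz_{j,\varepsilon_j})_j\rangle\ge\frac{\sigma b}2,\qquad\mathbb E\|z\|_2^2\le\frac{4\kappa^2\sigma^2b^2}{M}.$$
Let $T$ be the intersection of $\mathrm{conv}\{z_{j,\varepsilon}\}$ with the ball of radius $\rho=16\kappa^2\sigma b/\sqrt M$. Taking $w=z$ if $\|z\|_2\le\rho$ and $w=0$ otherwise shows that
$$\max_{w\in T}\langle\varepsilon,Pw\rangle\ge\langle\varepsilon,Pz\rangle-\sqrt M\,\|z\|_2^2/\rho .$$
The right side has mean at least $\sigma b/4$. The Sudakov–Fernique inequality, followed by Jensen's inequality conditional on the signs of $g$, gives
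$$\mathrm{gw}(T)\ge\mathrm{gw}(PT)\ge\sqrt{2/\pi}\,\sigma b/4\ge\sigma b/6 .$$
Since $2\rho\sqrt\nu\le\sigma b/12$, (G1) with $\tau=\sqrt\nu$ shows that $XT$ contains the ball of radius $\sigma b/12$. Each $y$ in this ball then has a preimage in $\frac{12\|y\|_2}{\sigma b}T$. □

Call $L$ *admissible* if it is a power of two with $L\le k/s$ and $2rL^{r-1}\le s$.

**Theorem 1** *There are $c,\delta>0$, depending only on $r$, with the following property. Assume (1), let $L$ be admissible, and put $\Sigma_0=I$ and $\Sigma_1=\Sigma^{(L)}$. Let $n_0,n_1>0$ satisfy*
$$n_0\le cd,\qquad n_1\le cd/L^r,\qquad n_0n_1\le cs^2L.\tag{7}$$
*For every penalty $f$ there are $i\in\{0,1\}$ and a nonzero $x\in\mathcal M$ such that, for a $\Sigma_i$-design with $n\le n_i$ rows, the following hold with probability at least $1-2e^{-n_i/2}$.*

*(i) The penalty $f$ does not recover $x$.*

*(ii) If $f$ is even and $0$ is its only minimizer, then $\|\hat w-x\|_{\Sigma_i}>\delta\|x\|_{\Sigma_i}$ for every solution $\hat w$ of (2). The same holds for every minimizer of $\|Xw-Xx\|_2^2+\mu f(w)$, simultaneously for all $\mu>0$.*

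We prove Theorem 1 in Appendix A. Part (ii) covers all norms. It says that a constant fraction of the variance of the response remains unexplained, however the regularization strength is chosen.

Define
$$n_*=\min\big\{\sqrt{ks},\ s(d/s)^{1/(2r+1)}\big\},$$
so that $n_*=\sqrt{ks}$ exactly when $d\ge s(k/s)^{r+1/2}$.

**Corollary 1** *Assume (1). For every penalty $f$ there are $\Sigma\in\mathcal S$ and $x\in\mathcal M$ such that, for $n\le cn_*$, $f$ fails to recover $x$ with probability at least $1-2e^{-cn_*}$.*

*Proof.* Let $L$ be the largest power of two not exceeding $\max\{1,(n_*/s)^2/(2r)\}$. It is admissible because $(k/s)^{r-1}\le s$. Moreover $sL^{r+1/2}\le d$ and $s\sqrt L\ge cn_*$. Thus (7) holds when $n_0=n_1$ is a small constant multiple of $s\sqrt L$. □

### 2.3 Attaining the Bound

Besides the $\ell_1$ norm we use the clustered Lasso penalty (She, 2010) inside each cube of a dyadic partition,
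$$R_m(w)=\frac1{2m^r}\sum_{Q\in\mathcal D_m}\sum_{u,v\in Q}|w_u-w_v| .$$
Join each ordered pair $u,v\in Q$ by the path in $Q$ that corrects the coordinates in order. An edge lies on at most $m^{r+1}/2$ of these paths. Therefore
$$\|h-P_mh\|_1\le2R_m(h)\le\tfrac m2\,TV(h).\tag{8}$$

**Theorem 2** *Let $L\le m\le N$ be powers of two and $J=\log_2(2L)$. Let $(R,K,p)$ be either $(\|\cdot\|_1,\ k,\ 1)$ or $(R_m,\ sm,\ d/m^r)$, and put*
$$f(w)=TV(w)+\frac{R(w)}{4L}.$$
*Let $X$ be a $\Sigma$-design with $\Sigma\in\mathcal S$ and*
$$n\ge C\big(p+(sL^2+KJ^2/L^2)\log^2d\big).$$
*With probability at least $1-e^{-n/32}$, all $x\in\mathcal M$ and all $w$ with $f(w)\le f(x)$ satisfy*
$$\|X(w-x)\|_2\ge\tfrac14\sqrt n\,\|w-x\|_\Sigma.$$
*In particular $f$ recovers every $x\in\mathcal M$. For $\Sigma=I$, the term $sL^2$ can be replaced by $sJ^2$.*

The proof uses the Gaussian width method (Chandrasekaran et al, 2012) and a Haar decomposition, as in Needell and Ward (2013) and Cai and Xu (2015). The additional point is that the unknown quantity $\varphi_L$ cancels between the two halves of the argument.

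*Proof.* Rescale $\Sigma$ so that $\varphi_1=1$, and let $h=w-x$. If $R=\|\cdot\|_1$, let $\theta$ be the indicator of the support of $x$. If $R=R_m$, let $\theta_u$ be the fraction of vertices $v$ in the cube of $u$ with $x_v\ne x_u$. In both cases $0\le\theta\le1$ and $\sum_u\theta_u\le K$, in the second case by the path count above.

Apply $|a+b|\ge|a|+|b|-2|b|\mathbf 1_{a\ne0}$ to every term of $f(x+h)$. With $E$ the support of $Dx$, the assumption $f(w)\le f(x)$ gives
$$f(h)\le2\|(Dh)_E\|_1+\frac1{2L}\sum_u\theta_u|h_u| .$$
By Lemma 1(a,b), $\|(Dh)_E\|_1\le C\sqrt s\,\|h\|_\Sigma$ and
$$\sum_u\theta_u|h_u|\le\|h-H_Lh\|_1+\sqrt K\,\|H_Lh\|_2\le L\,TV(h)+C\sqrt{K/\varphi_L}\,\|h\|_\Sigma .$$
Since $TV(h)\le f(h)$, we obtain
$$f(h)\le\Gamma\|h\|_\Sigma,\qquad\Gamma=C\big(\sqrt s+L^{-1}\sqrt{K/\varphi_L}\big).\tag{9}$$

Next we bound the width of $T=\{\Sigma^{1/2}h:\|h\|_\Sigma=1,\ f(h)\le\Gamma\}$, which does not depend on $x$. In the first case let $\Pi=0$ and let $U$ be the space of constants. In the second let $\Pi=P_m$ and let $U$ be its range. Then $\dim U=p$. With $t$ running over powers of two,
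$$h=\Pi h+\sum_{1\le t\le L}h_t,\qquad h_L=P_L(h-\Pi h),\qquad h_t=P_t(h-P_{2t}h)\quad(t<L).$$
Averaging contracts the $\ell_1$ norm, so (8) gives $\|h_t\|_1\le8tf(h)$ for every $t\le L$. Hence $h_t=\sum_{Q\in\mathcal D_t}\alpha_Q\mathbf 1_Q$ with $\sum_Q|\alpha_Q|\le8t^{1-r}f(h)$.

We centre these indicators, which changes $h$ by an element of $U$, and apply Lemma 1(d). It follows that $T\subset\Sigma^{1/2}U+\rho\,\mathrm{conv}\{\pm a_Q\}$ for at most $2d$ fixed vectors with $\|a_Q\|_2\le1$, where
$$\rho=C\Gamma\Lambda\sqrt{\log d},\qquad\Lambda=\sum_{1\le t\le L}t^{1-r/2}\sqrt{\varphi_t}.$$
From $\varphi_t\le t^r$ we get $\Lambda\le2L$. From $r\ge2$ and $\varphi_t\le\varphi_L$ we get $\Lambda\le J\sqrt{\varphi_L}$. Using one bound for each term of (9),
$$\Gamma\Lambda\le C\big(L\sqrt s+J\sqrt K/L\big).$$
For $\Sigma=I$ we take $\varphi\equiv1$ and use $\Lambda\le J$ for both terms.

Splitting $g$ into its projections onto $\Sigma^{1/2}U$ and the orthogonal complement yields $\mathrm{gw}(T)\le\sqrt p+\rho\sqrt{2\log(4d)}\le\sqrt n/4$. We conclude by (G2) with $\tau=\sqrt n/4$. □

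**Corollary 2** *Assume (1). There is a TV+$\ell_1$ penalty, depending only on $k$ and $s$, that recovers all of $\mathcal M$ from $n\ge C\sqrt{ks}\,\log^3d$ samples. There is a TV+$R_m$ penalty, depending only on $d$, $s$ and $r$, that does so from $n\ge Cs(d/s)^{1/(2r+1)}\log^3d$ samples. Each statement holds for every $\Sigma\in\mathcal S$ with probability at least $1-e^{-n/32}$.*

*Proof.* For the first penalty take $m=N$. For the second, let $m$ be the largest power of two not exceeding $(d/s)^{2/(2r+1)}$. Then $m\le N$, and both $p$ and $\sqrt{Ks}$ are at most $Cs(d/s)^{1/(2r+1)}$.

In both cases let $L$ be the largest power of two with $L^4\le(K/s)\log_2^2(2K/s)$. Then $L\le K/s\le m$ and $sL^2+KJ^2/L^2\le C\sqrt{Ks}\,\log d$. □

Corollaries 1 and 2 identify $n_*$ as the best worst-case sample size of a fixed convex penalty over $\mathcal M$ and $\mathcal S$, within a factor $O(\log^3d)$. For both penalties, (2) is a linear program of polynomial size.

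**Remark 1** By (4), $\sqrt j\,\|w\|_j^{sp}\ge\|w\|_1$, with equality when $\|w\|_1\ge j\|w\|_\infty$. Thus Theorem 2 also holds with $\sqrt j\,\|\cdot\|_j^{sp}$ in place of $\|\cdot\|_1$ for those $x\in\mathcal M$ with $\|x\|_1\ge j\|x\|_\infty$. For binary signals with $k$ ones this includes $j=k$.

## 3 Examples

We examine three changes to the setting: tuning the penalty on the data, using the tight norm, and dropping stationarity.

### 3.1 Tuned $k$-support/TV

Theorem 1 does not cover the selection of $j$ and $\lambda_1/\lambda_2$ by validation. The following example does.

**Proposition 1** *Assume (1), and let $\nu=cs(k/s)^{2/(r+2)}$. There are $\Sigma\in\mathcal S$ and $x\in\mathcal M$ such that, for $n\le\nu$, with probability at least $1-2e^{-\nu/2}$ some $w$ satisfies*
$$Xw=Xx,\qquad TV(w)<TV(x),\qquad\|w\|_j^{sp}<\|x\|_j^{sp}\quad(j=1,\dots,d).$$

The construction adapts the path example of Cai and Xu (2015), in which closely spaced jumps pay for coarse oscillations.

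*Proof.* Let $Q_0$ be a dyadic cube whose side $m$ is the largest power of two not exceeding $k^{1/r}/(4r)$. It has between $ck$ and $k/2$ vertices and at most $s/2$ boundary edges. Let $z$ be a sum of $b=\lceil c's\rceil$ spikes whose supports are at distance at least two from each other and from $Q_0$. For small $c'$ these fit in the grid, and $x=\mathbf 1_{Q_0}+z\in\mathcal M$. Also $TV(x)=TV(\mathbf 1_{Q_0})+TV(z)$ and $TV(z)\ge b$.

Let $L$ be the largest power of two not exceeding $(k/s)^{1/(r+2)}$, and let $\Sigma=\Sigma^{(L)}$. By (1), $L\le m/2$. Pair up the cubes of $\mathcal D_L$ inside $Q_0$, and let $A$ have one column $\mathbf 1_Q-\mathbf 1_{Q'}$ for each pair. The number of columns is of order $k/L^r\ge s(k/s)^{2/(r+2)}$. By (6), Lemma 2 applies with blocks of one column, no perturbation, $\sigma=cL^r$ and $\kappa=C$.

By (G3) and (6), $\|Xz\|_2\le C\sqrt{\nu b}$. After rescaling, Lemma 2 gives $v=A\alpha$ with $Xv=Xz$ and $\|\alpha\|_1\le C\sqrt{\nu b}/L^r$. Each column has total variation at most $4rL^{r-1}$. Hence $TV(v)\le C\sqrt{\nu b}/L<b$ if the constant in $\nu$ is small.

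For $0<\tau<1$ put $w=x+\tau(v-z)$. Then $Xw=Xx$ and $TV(w)\le TV(x)+\tau(TV(v)-TV(z))<TV(x)$. Fix $j$ and let $\theta$ be optimal for $x$ in (4). By convexity we may take $\theta$ constant on $Q_0$. Since $v$ is supported on $Q_0$ and sums to zero,
$$(\|w\|_j^{sp})^2\le\sum_uw_u^2/\theta_u=(\|x\|_j^{sp})^2-2\tau\sum_uz_u^2/\theta_u+O(\tau^2).$$
A sufficiently small $\tau$ therefore works for all $j$. □

For $r=2$ we have $\nu=c\sqrt{ks}$. On images, the worst-case sample size of $k$-support/TV is thus $\sqrt{ks}$ up to logarithms for every $d$, with or without tuning. When $k=d$ and $s=\sqrt d$ this is $d^{3/4}$, while TV+$R_m$ needs only $O(d^{3/5}\log^3d)$ samples.

### 3.2 The $(k,s)$ Support Total Variation Norm

The norm $\|\cdot\|_{k,s}^{sptv}$ is the gauge of $\mathrm{conv}\{z\in\mathcal M:\|z\|_2\le1\}$. Richard et al (2014) found that the $k$-support norm does not improve the order of the sample size of $\ell_1$. We show that one voxel can cancel the benefit of the jump constraint as well.

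**Proposition 2** *For every $\epsilon\in(0,1)$ there are $C_\epsilon,c_\epsilon>0$ such that the following holds when $d\ge C_\epsilon k$. Let $x\in\mathcal M\cap\{0,1\}^d$ have exactly $k$ ones, one of which has only zero neighbours. For an $I$-design with $n\le(2-\epsilon)k\log(d/k)$ rows, $\|\cdot\|_{k,s}^{sptv}$ fails to recover $x$ with probability at least $1-2e^{-c_\epsilon k}$.*

*Proof.* The norm equals $\|\cdot\|_2$ on $\mathcal M$. Any subgradient $y$ at $x$ therefore satisfies $\langle y,x\rangle=\sqrt k$ and $\langle y,z\rangle\le\|z\|_2$ for all $z\in\mathcal M$.

Write $x=x'+e_o$, where $o$ is the isolated vertex. Then $\|Dx'\|_0\le s-2r$, so $\mathrm{span}\{x',e_u\}\subset\mathcal M$ for every $u$ outside the support of $x'$. The projection of $y$ onto each of these planes has norm at most one, that is,
$$\langle y,x'\rangle^2/(k-1)+y_u^2\le1 .$$
For $u=o$ the plane contains $x$, so the projection is $x/\sqrt k$ and $\langle y,x'\rangle=(k-1)/\sqrt k$. It follows that $|y_u|\le1/\sqrt k$ off the support of $x$. If $v$ vanishes on the support of $x$ and $\|v\|_1<k$, the norm thus has a negative directional derivative at $x$ along $v-x$. It remains to find such a $v$ with $Xv=Xx$.

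Let $\nu=\lceil(2-\epsilon)k\log(d/k)\rceil$. Let $T$ consist of the vectors that vanish on the support of $x$ and satisfy $\|v\|_1\le1$ and $\|v\|_2\le\nu^{-1/2}$. Form $\nu$ disjoint groups of $\lfloor(d-k)/\nu\rfloor$ free coordinates, and put weight $1/\nu$ on the largest entry of $g$ in each group. This shows that $\mathrm{gw}(T)\ge(1-o(1))\sqrt{2\log(d/k)}$ as $d/k\to\infty$.

By (G1) and (G3), with the stated probability $XT$ contains the ball of radius $\mathrm{gw}(T)-2$, and $\|Xx\|_2\le(1+\epsilon/8)\sqrt{k\nu}$. Hence $Xx=Xv$ for some $v$ vanishing on the support of $x$ with
$$\|v\|_1\le(1+\epsilon/8+o(1))\sqrt{1-\epsilon/2}\;k<k.\qquad\square$$

The $\ell_1$ norm alone succeeds with $(2+o(1))k\log(d/k)$ samples as $d/k\to\infty$ (Chandrasekaran et al, 2012). In contrast, Theorem 2 with $L$ of order $\sqrt{k/s}$ and Remark 1 show that $k$-support/TV, with $j=k$, recovers the same signal under the same design from $O(s\log^4d)$ samples. For a cube plus one voxel, $s$ is of order $k^{1-1/r}$. If $d$ is polynomial in $k$, the tractable penalty is then polynomially better than the norm it was meant to replace.

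### 3.3 Nonstationary Correlation

On all designs with unit variances and $\Sigma\succeq I/2$, the $\ell_1$ norm needs only $O(k\log d)$ samples (Raskutti et al, 2010). On large grids, no fixed penalty can use the bound on jumps to save more than the logarithm over this class. Some assumption such as (3) is therefore needed in Theorem 2.

**Proposition 3** *Assume (1) and $d\ge k(k/s)^r$. For every penalty $f$ there are $x\in\mathcal M$ and $\Sigma\succeq I/2$ with unit diagonal such that, for $n\le ck$, $f$ fails to recover $x$ with probability at least $1-2e^{-ck}$.*

*Proof.* Take an admissible $L\ge k/(4rs)$ and let $b=\lfloor s/(2rL^{r-1})\rfloor$. Then $ck\le bL^r\le k/4$. Form as many disjoint groups of $b$ cubes of $\mathcal D_L$ as possible. There are at least four. Every signed sum of the indicators in one group lies in $\mathcal M$. Let $x$ maximize $f$ among all these sums.

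Let $\Sigma$ be block diagonal over $\mathcal D_L$, equal to $I$ on the cubes supporting $x$ and to $(I+\mathbf 1\mathbf 1^\top)/2$ on all other cubes. The remaining groups contain at least $d/(4L^r)\ge k/4$ cubes. Their indicators satisfy the hypothesis of Lemma 2 with $\kappa=1$ and $\sigma\ge L^r/\sqrt2$.

Let $\nu$ be a small constant multiple of $k$. For $n\le\nu$, (G3) gives $\|Xx\|_2\le2\sqrt{\nu bL^r}\le\sigma b/12$. Hence $Xx=Xw$ for a convex combination $w$ of signed sums from the remaining groups. Then $w\ne x$ and $f(w)\le f(x)$. □

## 4 Conclusions

We have found the worst-case sample size of the best fixed convex penalty for sparse signals with few jumps, within a factor $\log^3d$, on periodic grids under assumptions (1) and (3). When $d\ge s(k/s)^{r+1/2}$ it is $\sqrt{ks}$, and the $k$-support/TV family already attains it. On smaller two-dimensional grids, nonlocal differences can improve on that family polynomially, even if the family is tuned on the data. Using the tight norm can make recovery polynomially worse. We have not determined the exact logarithmic factors, and our general lower bound does not apply to penalties constructed from the covariance.

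## A Proof of Theorem 1

*Proof.* We construct two finite symmetric families $\mathcal F_0,\mathcal F_1\subset\mathcal M$. Each consists of the vectors $A_j\varepsilon$ of Lemma 2 for a suitable matrix $A$, and $\mathcal F_i$ will supply imitations under $\Sigma_i$.

*Spikes.* Let $b_0=\lfloor s/(2r(r+1))\rfloor$. There are at least $d/(2r+2)\ge b_0$ spikes with disjoint supports. Take $M_0\ge d/(4r+4)$ of them as columns, with $M_0$ a multiple of $b_0$. Let $\mathcal F_0$ be the set of signed sums of one block of $b_0$ columns. Its members have at most $s/(2r)$ nonzero entries, so they lie in $\mathcal M$. Under $\Sigma_0$ the matrix has $\kappa=1$ and $\sigma_0\ge1$. By (6), $\|x\|_{\Sigma_1}\le C\sqrt{b_0}$ for $x\in\mathcal F_0$.

*Cubes.* Let $b_1=\lfloor s/(2rL^{r-1})\rfloor\ge1$, so that $sL/(4r)\le b_1L^r\le k$. Set
$$\eta=\frac{b_0}{96\sqrt{n_0b_1L^r}}.$$
Take $M_1\ge d/(2L^r)$ columns $\eta\mathbf 1_Q$ with distinct $Q\in\mathcal D_L$, with $M_1$ a multiple of $b_1$. Let $\mathcal F_1$ be the set of signed sums of one block of $b_1$ columns. Its members have at most $k$ nonzero entries and at most $2rL^{r-1}b_1\le s$ jumps. By (6), under $\Sigma_1$ the matrix has $\sigma_1=c\eta L^r$ and $\kappa\le C$. For $x\in\mathcal F_1$ we have $\|x\|_{\Sigma_0}=\eta\sqrt{b_1L^r}$.

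We claim that
$$8\sqrt{n_i}\,\|x\|_{\Sigma_i}\le\sigma_ib_i/12\qquad\text{for }i\in\{0,1\},\ x\in\mathcal F_{1-i}.\tag{10}$$
For $i=0$ this follows from the choice of $\eta$. For $i=1$ the left side is at most $C\sqrt{n_1b_0}$, and the right side is at least $cb_0\sqrt{b_1L^r/n_0}$. Since $b_0b_1L^r$ is of order $s^2L$, the last condition in (7) gives (10).

*Choice of the signal.* Suppose first that $f$ satisfies the hypothesis of (ii). For $x\in\mathcal F_{1-i}$, let $z(x)$ minimize $f$ on
$$B(x)=\{z:\|z-x\|_{\Sigma_i}\le\delta\|x\|_{\Sigma_i}\}.$$
As $f$ is even, we may take $z(-x)=-z(x)$. For any other $f$, put $z(x)=x$. In either case (6) gives
$$\|z(x)-x\|_{\Sigma_0}\le C\delta\sqrt{b_0}\quad(x\in\mathcal F_0),\qquad\|z(x)-x\|_{\Sigma_1}\le\delta\eta L^r\sqrt{b_1}\quad(x\in\mathcal F_1).$$
For a small constant $\delta<1$, the family $z(\mathcal F_i)$ therefore satisfies the hypothesis of Lemma 2 under $\Sigma_i$, for both values of $i$.

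Let $x$ maximize $f(z(x))$ over both families, and define $i$ by $x\in\mathcal F_{1-i}$. These choices do not depend on $X$. By convexity,
$$f(w)\le f(z(x))\qquad\text{for all }w\in Z:=\mathrm{conv}\,z(\mathcal F_i).\tag{11}$$
By (7), Lemma 2 applies with $\nu=n_i$. Combining it with (G3) and (10), the following hold with probability at least $1-2e^{-n_i/2}$:

- $\|Xx\|_2\le2\sqrt{n_i}\,\|x\|_{\Sigma_i}$;
- every $y$ with $\|y\|_2\le4\|Xx\|_2$ equals $Xw$ for some $w\in Z$ with $\|w\|_{\Sigma_i}\le C\|y\|_2/\sqrt{M_i}$.

We work on this event.

*Penalties as in (ii).* Let $\hat w$ solve (2) or the penalized problem. Then $\|X\hat w\|_2\le2\|Xx\|_2$, in the penalized case by comparison with $w=0$. Hence some $w\in Z$ has $Xw=2X\hat w$. Suppose that $\hat w\in B(x)$. Then $\hat w\ne0$, and (11) gives $f(w)\le f(z(x))\le f(\hat w)$. Consequently
$$X(w/2)=X\hat w,\qquad f(w/2)\le\tfrac12\big(f(\hat w)+f(0)\big)<f(\hat w),$$
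which contradicts optimality. This proves (ii). It also proves (i) for these penalties, because $x\in B(x)$.

*All other penalties.* Here $z(x)=x$. Taking $y=Xx$ gives $w\in Z$ with $Xw=Xx$ and, by (11), $f(w)\le f(x)$. By (7),
$$\|w\|_{\Sigma_i}\le C\sqrt{n_i/M_i}\,\|x\|_{\Sigma_i}\le\tfrac12\|x\|_{\Sigma_i}.$$
Thus $w\ne x$, and $f$ does not recover $x$. □

## References

Argyriou A, Foygel R, Srebro N (2012) Sparse prediction with the k-support norm. In: NIPS

Belilovsky E, Argyriou A, Varoquaux G, Blaschko M (2015) Convex relaxations of penalties for sparse correlated variables with bounded total variation. Machine Learning 100:533–553

Cai JF, Xu W (2015) Guarantees of total variation minimization for signal recovery. Information and Inference 4(4):328–353

Chandrasekaran V, Recht B, Parrilo PA, Willsky AS (2012) The convex geometry of linear inverse problems. Foundations of Computational Mathematics 12(6):805–849

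Field DJ (1987) Relations between the statistics of natural images and the response properties of cortical cells. Journal of the Optical Society of America A 4(12):2379–2394

Gordon Y (1985) Some inequalities for Gaussian processes and applications. Israel Journal of Mathematics 50:265–289

Gordon Y (1988) On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1317, pp 84–106

Kelner JA, Koehler F, Meka R, Rohatgi D (2021) On the power of preconditioning in sparse linear regression. In: FOCS. arXiv:2106.09207

Kliesch M, Szarek SJ, Jung P (2019) Simultaneous structures in convex signal recovery: revisiting the convex combination of norms. arXiv:1904.07893

Li Y, Mark B, Raskutti G, Willett R, Song H, Neiman D (2020) Graph-based regularization for regression problems with alignment and highly correlated designs. SIAM Journal on Mathematics of Data Science 2(2). arXiv:1803.07658

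McDonald AM, Pontil M, Stamos D (2016) New perspectives on k-support and cluster norms. JMLR 17

Needell D, Ward R (2013) Near-optimal compressed sensing guarantees for total variation minimization. IEEE Transactions on Image Processing 22(10):3941–3949

Oymak S, Jalali A, Fazel M, Eldar YC, Hassibi B (2015) Simultaneously structured models with application to sparse and low-rank matrices. IEEE Transactions on Information Theory 61(5):2886–2908

Raskutti G, Wainwright MJ, Yu B (2010) Restricted eigenvalue properties for correlated Gaussian designs. JMLR 11:2241–2259

Richard E, Obozinski G, Vert JP (2014) Tight convex relaxations for sparse matrix factorization. In: NIPS

She Y (2010) Sparse regression with exact clustering. Electronic Journal of Statistics 4:1055–1096

Tibshirani R, Saunders M, Rosset S, Zhu J, Knight K (2005) Sparsity and smoothness via the fused lasso. Journal of the Royal Statistical Society Series B 67(1):91–108

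Wojtaszczyk P (2010) Stability and instance optimality for Gaussian measurements in compressed sensing. Foundations of Computational Mathematics 10:1–13

Zhang Y, Wainwright MJ, Jordan MI (2017) Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. Electronic Journal of Statistics 11(1):752–799
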